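# NONMEASURABLE PROCEDURES IN STOCHASTIC OPTIMIZATION AND THE MEASURE EXTENSION AXIOM

Claude

*Autonomous unpublished manuscript*

This paper asks whether giving up measurability enlarges the class of stochastic optimization problems that can be solved consistently in the almost sure sense. Decisions lie in a separable metric space, the objective is an arbitrary function of the unknown law, and observations may be dependent. For dominated models whose likelihoods obey a common growth bound, we prove that randomized Borel procedures always solve as much as arbitrary ones if and only if Lebesgue measure can be extended to every countable family of sets. The question is therefore undecidable in ZFC. After $\aleph_2$ random reals are added to a model of the continuum hypothesis, the growth bound is superfluous.

In Gaussian linear regression we also determine exactly when a nonmeasurable estimator can recover the coefficients without error from finitely many observations.

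*Keywords:* stochastic optimization, sample-path consistency, nonmeasurable estimators, measure extension, random reals

*AMS Subject Classification:* 90C15, 62F12, 28A20, 03E35

## 1. INTRODUCTION

The objective of a stochastic optimization problem depends on an unknown probability law, and a procedure proposes a decision after each observation. Lachout [10], continuing the sample-path approach of Robinson [14], showed that consistency of ε-optimal solutions can be established without any measurability. His procedures are arbitrary maps, required to converge on a set of inner probability one.

We ask whether this freedom is only a convenience, or whether it makes more problems solvable. If it is only a convenience, every sample-path existence proof yields a measurable procedure, and every impossibility theorem for measurable procedures extends to arbitrary ones.

The answer is given exactly by the measure extension axiom (ME) of Definition 1. Consider dominated models whose likelihoods obey a common growth bound. Under (ME), every procedure with countable range eventually coincides, on a set of outer probability one, with a randomized Borel procedure that does not depend on the law (Theorem 1). If (ME) fails, every such model with continuum many laws and a nonatomic dominating measure carries a problem that only nonmeasurable procedures can solve (Theorem 2). In random extensions of a model of the continuum hypothesis (CH), the positive result needs no growth bound (Theorem 3). For the two stronger modes of convergence used in [10], no extra axiom is needed in dominated models (Theorem 4).

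Banach and Kuratowski [2] proved that CH refutes (ME). Carlson [4] proved that (ME) is consistent with ZFC, by adding random reals. The standard theory of nonmeasurable maps [17] controls them by measurable majorants, which almost sure convergence alone does not do. Talagrand [16] showed that this distinction disappears for uniform laws of large numbers. Pruss [13] studied nonmeasurable sample means through extensions of the probability. The independence of Egorov's theorem for nonmeasurable functions is due to Weiss, see [12]. The closest statistical result known to us is that of Ben-David et al. [3], who exhibited one finite-sample learning problem whose solvability is independent of ZFC. Here we treat all problems over a model at once and identify the axiom that decides the matter.

Two limitations should be noted. We do not know whether (ME) alone removes the growth bound. Also, the objective in our counterexample depends on the law in a nonconstructive way and has many minimizers. Both features are allowed in [10], but we do not claim the equivalence for Borel objectives alone.

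Throughout, $\ell$ denotes Lebesgue measure on $[0,1]$. Standard tools are collected in the Appendix.

**Definition 1.** (ME) is the following statement: for every countable family of subsets of $[0,1]$, the measure $\ell$ extends to a countably additive measure on a σ-algebra containing that family.

A set is *thick* for a Borel probability measure if it has outer measure one, i.e. if it meets every Borel set of positive measure.

## 2. GENERAL RESULT

The observations $Z_1,Z_2,\dots$ are the coordinate maps of $\mathcal Y^{\mathbb N}$. We write $Z_{\le t}=(Z_1,\dots,Z_t)$. Their joint law $P$ is unknown and belongs to a set $\mathcal P$, called the model.

**Assumption A1.** $\mathcal Y$ is a Polish space and $\mathcal P$ is a nonempty set of Borel probability measures on $\mathcal Y^{\mathbb N}$.

**Assumption A2.** There is a Borel probability measure $\lambda$ on $\mathcal Y$ such that, under each $P\in\mathcal P$ and for each $t$, the vector $Z_{\le t}$ has a Borel density $p_t$ with respect to $\lambda^t$.

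**Assumption A3.** There are constants $b_t\ge1$ such that, for each $P\in\mathcal P$, almost surely $p_t(Z_{\le t})\le b_t$ for all large $t$.

**Assumption A4.** The measure $\lambda$ is nonatomic and $\mathcal P$ has the cardinality of the continuum.

Assumption A3 is mild, since $b_t$ may grow arbitrarily fast. Suppose that $\mathsf E_P\log^+p_t(Z_{\le t})$ grows polynomially for each $P$. Then $b_t=\exp(e^t)$ works, by Markov's inequality and the Borel–Cantelli lemma. Neither independence nor stationarity is needed.

**Definition 2.** A *problem* consists of a separable metric space $(\mathcal X,\rho)$, an arbitrary function $\mathsf f:\mathcal X\times\mathcal P\to\mathbb R$ and a number $\varepsilon\ge0$ such that all the sets
$$\Psi_P=\Big\{x\in\mathcal X\ \Big|\ \mathsf f(x\,|\,P)\le\inf_{x'}\mathsf f(x'\,|\,P)+\varepsilon\Big\}$$
are nonempty.

A *procedure* is a sequence of arbitrary maps $T_t:\mathcal Y^t\to\mathcal X$. It is *consistent* if, for every $P\in\mathcal P$,
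$$\rho\big(T_t(Z_{\le t}),\Psi_P\big)\to0 \tag{1}$$
on a Borel set of probability one.

A *Borel procedure* is a sequence of Borel maps $S_t:\mathcal Y^t\times[0,1]\to\mathcal X$. Its last argument is a uniform variable $W$ independent of the data, so its consistency refers to $P\otimes\ell$.

Condition (1) is the type of conclusion obtained in [10, Theorem 2], taken on the canonical space. Objectives that depend only on the limit of the empirical measures are a special case.

A Borel procedure may use any auxiliary random element of a Polish space, since such an element can be generated from $W$. Any procedure can be *rounded*: given $\delta_t>0$, replace $T_t$ by the first point of a fixed dense sequence lying within $\delta_t$ of it. The rounded procedure has countable range.

We begin with the form in which (ME) and its negation will be used.

**Lemma 1.**

1. Assume (ME). Let $E,H$ be Polish spaces, $\Pi$ a Borel probability measure on $E$, and $\tau:E\to H$ any map. Then there is a Borel map $\Phi:E\times[0,1]\to H$ such that $\{(u,w)\mid\Phi(u,w)=\tau(u)\}$ is thick for $\Pi\otimes\ell$.
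2. Assume that (ME) fails. Then there is a map $g:[0,1]\to\{0,1\}^{\mathbb N}$ with the following property. For every Borel probability measure $\nu$ on $\{0,1\}^{\mathbb N}$, some $\nu$-null Borel set contains $g(u)$ for $\ell$-almost all $u$.

*Proof.*

1. Take a Borel map $\pi:[0,1]\to E$ carrying $\ell$ to $\Pi$. By (ME), some extension of $\ell$ makes $\tau\circ\pi$ measurable. Let $\gamma$ be the law of $(\pi,\tau\circ\pi)$ under this extension. Its first marginal is $\Pi$, and the graph of $\tau$ is thick for it. Choose a Borel $\Phi$ such that $(u,\Phi(u,w))$ has law $\gamma$ under $\Pi\otimes\ell$, and apply Lemma 3.

2. Let $(D_k)$ be a family to which $\ell$ does not extend. Put $h(u)=(\mathbb 1_{D_k}(u))_k$, and let $\Gamma$ be the graph of $h$ in $K=[0,1]\times\{0,1\}^{\mathbb N}$. Call a Borel set $A\subset[0,1]$ *good* if some finite Borel measure $\gamma$ on $K$ has first marginal $\ell|_A$ and vanishes on all Borel sets disjoint from $\Gamma$.

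   Null sets are good, and so are Borel subsets and countable unions of good sets. The whole interval is not good, for otherwise
   $$\{u\mid(u,h(u))\in B\}\mapsto\gamma(B)$$
   would be a well-defined extension of $\ell$ measuring all the $D_k$. Hence the complement $A_0$ of a good set of maximal measure has positive measure, and all its good subsets are null.

   Let $\nu$ be a Borel probability measure on $K$. Choose an $\ell$-null Borel set $N$ such that the restriction $\nu'$ of $\nu$ to $K'=(A_0\setminus N)\times\{0,1\}^{\mathbb N}$ has an absolutely continuous first marginal. Let $B\supset\Gamma$ be a Borel set of minimal $\nu'$-measure. Then $\nu'|_B$ vanishes on Borel sets disjoint from $\Gamma$.

   Let $k$ be a density of the first marginal of $\nu'|_B$, vanishing outside $A_0$. The measure $k(u)^{-1}\nu'|_B$ shows that $\{k>0\}$ is good. So $k=0$ almost everywhere and $\nu'(B)=0$. Thus $B\cap K'$ is $\nu$-null and contains $(u,h(u))$ for almost all $u\in A_0$.

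   Finally, take a Borel map $a:[0,1]\to A_0$ carrying $\ell$ to the normalized measure $\ell|_{A_0}$, and a Borel isomorphism $\iota:K\to\{0,1\}^{\mathbb N}$. Put $g(u)=\iota\big(a(u),h(a(u))\big)$. □

One cannot simply apply Lemma 1 to the data. The laws in $\mathcal P$ are typically mutually singular, and we need one procedure for all of them. We therefore hide each observation among many decoys. The comparison with importance resampling in the next proof is familiar from particle methods, see [1].

**Lemma 2.** Assume A1–A3 and put $a_t=2^tb_t$, $N_t=\lceil t^4a_t\rceil$. Let $J_t$ be uniform on $\{1,\dots,N_t\}$ and let $U'_{t,j}$, $j\le N_t$, have law $\lambda$. Suppose that all these variables are independent of each other and of the data. Put
$$U_{t,j}=Z_t\ \text{ if } j=J_t,\qquad U_{t,j}=U'_{t,j}\ \text{ otherwise}.$$
Then, under every $P\in\mathcal P$, the law of $(U_{t,j})$ is absolutely continuous with respect to $\Lambda=\bigotimes_t\lambda^{N_t}$.

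*Proof.* Let $q_t(\cdot)$ be a Borel conditional density of $Z_t$ given $Z_{\le t-1}$, chosen to be a probability density for every history.

1. We have $P\big(p_{t-1}(Z_{\le t-1})<2^{-t}\big)\le2^{-t}$. By A3, almost surely $q_t(Z_t)\le a_t$ for all large $t$. Lévy's conditional Borel–Cantelli lemma then gives
$$\sum_t\pi_t<\infty\quad\text{a.s.},\qquad\text{where }\ \pi_t=\int_{\{q_t>a_t\}}q_t\,\mathrm d\lambda .$$

2. Put $m_t=N_t^{-1}\sum_jq_t(U_{t,j})$. Split $N_t^{-1}\sum_jq_t(U'_{t,j})$ as $m_t'+m_t''$, according to whether the summand is at most $a_t$ or not. Then
$$(m_t-1)^+\le q_t(Z_t)/N_t+(m'_t-1)^++m''_t .$$
The first term is eventually at most $t^{-4}$. Condition on the entire data sequence. Then $m_t'$ has mean at most $1$ and variance at most $a_t/N_t\le t^{-4}$, while $m_t''$ has mean $\pi_t$. Hence $\sum_t(m_t-1)^+<\infty$ almost surely. The products $M_t=m_1\cdots m_t$ are therefore almost surely bounded.

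3. Let $L$ be the law of $(U,J)$. Since $Z_t=U_{t,J_t}$, both $q_t$ and $m_t$ are functions of $(U,J)$. Define a second law $Q$ as follows. Draw $U$ from $\Lambda$, and successively choose $J_t=j$ with probability $q_t(U_{t,j})/(N_tm_t)$, or uniformly if $m_t=0$.

   Given the earlier rows and indices, the $t$-th row and its index have, under $L$, the density $q_t(U_{t,J_t})/N_t$ with respect to the product of $\lambda^{N_t}$ and counting measure. This is $m_t$ times their density under $Q$. So $L=M_tQ$ on the σ-algebra of the first $t$ rows and indices. Consequently,
$$L\big(B\cap\{\sup\nolimits_tM_t\le c\}\big)\le c\,Q(B)$$
for all cylinder sets $B$, and hence for all Borel sets. Step 2 gives $L\ll Q$, and the $U$-marginal of $Q$ is $\Lambda$. □

**Theorem 1.** Assume (ME) and A1–A3. For every procedure $T$ with countable range there is a Borel procedure $S$ such that, for every $P\in\mathcal P$, the set
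$$\{S_t(Z_{\le t},W)=T_t(Z_{\le t})\ \text{ for all large } t\} \tag{2}$$
is thick for $P\otimes\ell$.

*Proof.*

1. Let $E$ be the space of arrays $u=(u_{t,r,j})$ with entries in $\mathcal Y$, where $t,r\in\mathbb N$ and $j\le N_t$. Let $\Pi$ be the product of copies of $\lambda$ on $E$. We call $(u_{t,r,j})_{j\le N_t}$ the row $(t,r)$. Let $\tau(u)$ be the table of all values
$$T_t(u_{1,r_1,j_1},\dots,u_{t,r_t,j_t}).$$
It is a point of a countable power of a countable discrete space. Let $\Phi(u,w)$ be the Borel table given by Lemma 1.

2. The table $\Phi$ may depend on all rows, so we must prevent it from looking into the future. We choose row numbers $r_t$ recursively, starting with $r_1=1$.

   Given $r_1,\dots,r_t$, let $\Phi_t$ be the finite part of $\Phi$ with these row numbers, indexed by $(j_1,\dots,j_t)$. It takes countably many values. Hence there are a finite set $I_t$ of rows and a Borel function $\Phi'_t$, depending only on $w$ and the rows in $I_t$, such that
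$$(\Pi\otimes\ell)(\Phi'_t\ne\Phi_t)\le2^{-t}.$$
Choose $r_{t+1}$ so that $(t+1,r_{t+1})\notin I_1\cup\dots\cup I_t$. Then $I_t$ contains no row $(s,r_s)$ with $s>t$.

   By the Borel–Cantelli lemma and Lemma 3, the set
$$G=\{\Phi=\tau\}\cap\{\Phi'_t=\Phi_t\text{ for all large }t\}$$
is thick for $\Pi\otimes\ell$.

3. From $W$, generate independently an array $U'$ with law $\Pi$, indices $J_t$ uniform on $\{1,\dots,N_t\}$, and a uniform variable $W'$. Let $U$ arise from $U'$ by writing $Z_t$ in position $(t,r_t,J_t)$ for every $t$. Define $S_t$ as the entry $(J_1,\dots,J_t)$ of $\Phi'_t(U,W')$. By the choice of the rows, $S_t$ is a Borel function of $Z_{\le t}$ and $W$. The construction does not involve $P$.

4. Let $P\in\mathcal P$. By Lemma 2, the law of $(U,W')$ is absolutely continuous with respect to $\Pi\otimes\ell$. By Lemma 3, the set $\{(U,W')\in G\}$ is thick for $P\otimes\ell$. On this set, for all large $t$,
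$$S_t=T_t(U_{1,r_1,J_1},\dots,U_{t,r_t,J_t})=T_t(Z_{\le t}).\qquad\square$$

Theorem 1 transfers more than consistency. Let $B\subset\mathcal X^{\mathbb N}$ be a Borel set that is unaffected by changes of finitely many coordinates. Suppose that $(T_t)\in B$ on a Borel set of probability one. Then the Borel event $\{(S_t)\in B\}$ contains a thick set, so it has probability one. In particular, almost sure rates of convergence are preserved.

We come to the main result.

**Theorem 2.** The following statements are equivalent in ZFC.

1. (ME) holds.
2. In every model satisfying A1–A3, every problem that has a consistent procedure has a consistent Borel procedure.
3. There is a model satisfying A1–A4 with the following property. Every problem with a countable discrete decision space, a $\{0,1\}$-valued objective and $\varepsilon=0$ that has a consistent procedure also has a Borel procedure consistent in probability.

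*Proof.* For $1\Rightarrow2$, round the procedure with $\delta_t=1/t$ and apply Theorem 1. The function $\rho(\cdot,\Psi_P)$ is continuous, so (1) is a Borel property of the kind just discussed. For $2\Rightarrow3$, take the model of Section 3.

Now suppose that (ME) fails, and fix any model satisfying A1, A2 and A4. We construct a problem violating statement 3.

1. Let $\mathcal X$ be the set of finite binary words, with the discrete metric. For a word $\sigma$, let $|\sigma|$ be its length, $[\sigma]\subset\{0,1\}^{\mathbb N}$ its cylinder, and $\bar\sigma$ its continuation by zeros. Take $g$ from Lemma 1 and a Borel map $v:\mathcal Y\to[0,1]$ carrying $\lambda$ to $\ell$. Define
$$T_t=\text{the first } t \text{ digits of } g(v(Z_1)).$$
There are only continuum many Borel procedures with values in $\mathcal X$. By A4 we can list all of them as $S^P$, $P\in\mathcal P$.

2. Fix $P$ and write $S=S^P$, $\Pr=P\otimes\ell$. Along a subsequence, the laws of $\bar S_t$ converge weakly to some $\nu$. By Lemma 1 and outer regularity, there is an open set $O$ with $\nu(O)<1/4$ that contains $g(u)$ for almost all $u$. Write $O$ as an increasing union of clopen sets $O_k$.

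   Choose $t_1<t_2<\cdots$ in the subsequence, and then $n_1<n_2<\cdots$, such that
$$\Pr(\bar S_{t_k}\in O_k)<\tfrac14,\qquad\Pr(|S_{t_k}|>n_k)<\tfrac14 .$$
Put $k(n)=\min\{k\mid n\le n_k\}$ and
$$C_P=\{\sigma\mid[\sigma]\subset O_{k(|\sigma|)}\},\qquad\mathsf f(\sigma\,|\,P)=\mathbb 1[\sigma\notin C_P].$$

3. The law of $v(Z_1)$ under $P$ is absolutely continuous. So, on a Borel set of probability one, $g(v(Z_1))$ lies in some $O_k$. Since $O_k$ is open and $k(t)\to\infty$, we get $T_t\in C_P$ for all large $t$. In particular, $C_P$ is nonempty and $\Psi_P=C_P$. Thus $T$ is consistent.

4. If $S_{t_k}\in C_P$ and $|S_{t_k}|\le n_k$, then $\bar S_{t_k}\in O_k$. Hence $\Pr(S_{t_k}\in\Psi_P)<1/2$ for all $k$. So $S^P$ is not consistent in probability at $P$, and every Borel procedure is some $S^P$. □

By [2] and [4], statement 2 can be neither proved nor refuted in ZFC, provided that ZFC is consistent.

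For i.i.d. observations with nonatomic $\lambda$, the randomization in statement 2 can be removed. One applies $S_{t-1}$ to $Z_2,\dots,Z_t$ and uses $v(Z_1)$ in place of $W$. Domination, however, cannot simply be omitted. If the data are a constant $a\in[0,1]$ and the only optimal decision is $\mathbb 1_A(a)$ for a non-Borel set $A$, then no Borel procedure is consistent.

In random extensions more is true. The next theorem needs neither A3 nor rounding, and the coincidence holds at all times. Its case $t=1$ is Carlson's consistency theorem [4]. The game in the proof adapts the method of Rubin and Shelah [15] for partitions of trees.

**Theorem 3.** Let $V$ satisfy CH, and let $V[G]$ be obtained by adding $\kappa\ge\aleph_2$ random reals with the measure algebra. The following holds in $V[G]$. Assume A1 and A2, and let $\mathcal X$ be Polish. For every procedure $T$ there is a Borel procedure $S$ such that, for every $P\in\mathcal P$, the set
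$$\{S_t(Z_{\le t},W)=T_t(Z_{\le t})\ \text{ for all } t\}$$
is thick for $P\otimes\ell$. Consequently, statement 2 of Theorem 2 holds in $V[G]$ without A3.

*Proof.*

1. We may assume $\mathcal X=[0,1]$, since $\mathcal X$ is Borel isomorphic to a Borel subset of it. We may also assume $\mathcal Y=[0,1]$ and $\lambda=\ell$. To see this, let a Borel map $\pi$ carry $\ell$ to $\lambda$. Using auxiliary randomization, replace each $Z_t$ by a draw $\tilde Z_t$ from the conditional law of $\ell$ given $\pi=Z_t$. The new data have densities with respect to $\ell^t$, and $Z_t=\pi(\tilde Z_t)$ almost surely. Lemma 3 transfers the conclusion back to the original data.

2. Work in $V$. Let $(u_\xi)_{\xi<\kappa}$ be the generic points of $[0,1]$, and let $\dot T$ be a name forced to be a procedure. A *block* is an injective sequence $e:\mathbb N\to\kappa$. We write $u_e=(u_{e(1)},u_{e(2)},\dots)$.

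   Given a block $e_0$ and a sequence $c=(c_t)$ of Borel functions, consider the following game. In round $t$, player I names a countable subset of $\kappa$, and player II names a block $e_t$ whose range avoids that set. Player II wins if, for every $t$, it is forced that
$$\dot T_t(u_{e_1(1)},\dots,u_{e_t(1)})=c_t(u_{e_0},u_{e_1},\dots,u_{e_t}). \tag{3}$$
The game is closed, hence determined.

3. We claim that II has a winning strategy for some pair $(e_0,c)$. Otherwise, fix a winning strategy $\Sigma(e_0,c)$ of I for each pair.

   For a large regular $\chi$, use CH to choose elementary submodels $M_0\subset M_1\subset\cdots$ of $H(\chi)$. Each is to have size $\aleph_1$ and be closed under countable sequences, with $M_{t-1}\in M_t$. Let $M_0$ contain $\kappa$, the forcing, $\dot T$ and $\Sigma$. Since $\kappa\ge\aleph_2$, each set $\kappa\cap(M_t\setminus M_{t-1})$ is infinite. Pick a point $\xi_t$ in it.

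   By Lemma 5 and elementarity, $\dot T_t(u_{\xi_1},\dots,u_{\xi_t})$ is forced to be a Borel function of the coordinates in a countable set $K_t\subset\kappa\cap M_t$. Take a countable set $K\subset\kappa\cap\bigcup_tM_t$ containing all the $K_t$ and $\xi_t$. We arrange that $K$ meets $M_0$ and each $M_t\setminus M_{t-1}$ in an infinite set.

   Let $e_0$ enumerate $K\cap M_0$. Let $e_t$ enumerate $K\cap(M_t\setminus M_{t-1})$, beginning with $\xi_t$. Then (3) holds for a suitable sequence $c$. Closure under countable sequences gives $e_t\in M_t$. It also gives $c\in M_0$, because $c$ is coded by a real.

   Let II play $e_1,e_2,\dots$ against $\Sigma(e_0,c)\in M_0$. The $t$-th move of I is a countable element of $M_{t-1}$, hence a subset of it. So the move $e_t$ is legal. Player II wins this play, which is a contradiction.

4. Fix $(e_0,c)$ and a winning strategy of II. In $V[G]$, generate independent uniform points $W_1,W_2,\dots$ of $[0,1]^{\mathbb N}$ from $W$, and put
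$$S_t=c_t\big(u_{e_0},(Z_1,W_1),\dots,(Z_t,W_t)\big).$$
Here $(Z_i,W_i)$ is the sequence $W_i$ with $Z_i$ prefixed, and $u_{e_0}$ is a fixed parameter.

   Let $P\in\mathcal P$, and let $B$ be a Borel set to which $((Z_t,W_t))_t$ belongs with positive probability. By Lemma 3, it suffices to find a point of $B$ at which $S_t=T_t$ for all $t$. By Lemma 5, there is a countable set $D\in V$, containing the range of $e_0$, such that $B$ and the conditional densities $q_t$ of $P$ are coded in $V[u|_D]$.

5. In $V$, take countably many copies of the tree $\mathbb N^{<\mathbb N}$. Assign a block to each non-root node as follows. Treat the nodes one at a time, parents first. At each node, continue the play along its branch: player I names the union of $D$ and the ranges of all blocks chosen so far, and II answers by the winning strategy.

   The blocks are pairwise disjoint and avoid $D$, and (3) holds along every branch. Reserve countably many further coordinates, outside $D$ and the blocks, to generate an independent Poisson process at every node.

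   In each tree, select a branch by applying Lemma 4 repeatedly. At step $t$, choose among the children of the current node. Use the first coordinates of their blocks as candidates, and the density $q_t$ given the first coordinates already selected.

   Under product measure, the selected sequences of points $u_e$ are independent copies of $((Z_t,W_t))_t$. Hence the configurations for which none of them lies in $B$ form a null Borel set coded in $V[u|_D]$. By Lemma 5, the generic configuration avoids this set. So one selected sequence lies in $B$, and (3) says that $S_t=T_t$ there for all $t$.

The last assertion follows by rounding, as in Theorem 2. □

The dependence on set theory comes from the mode of convergence. Recall from [17] that $\rho(T_t,\Psi_P)$ tends to zero *in outer probability*, or *outer almost surely*, if it has measurable majorants tending to zero in probability, or almost surely, respectively. These are the modes of [10, Theorems 3 and 4].

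**Theorem 4.** Assume A1 and A2. If a problem has a procedure that is consistent in outer probability, or outer almost surely, then it has a nonrandomized Borel procedure consistent in the same sense.

*Proof.* After rounding, $T_t$ takes values $x_1,x_2,\dots$. Let $H_{t,k}\subset\mathcal Y^t$ be a Borel superset of $\{T_t=x_k\}$ of minimal $\lambda^t$-measure. Put $S_t=x_k$, where $k$ is the least index with $Z_{\le t}\in H_{t,k}$.

Fix $P$ and a Borel majorant $h$ of $\rho(T_t,\Psi_P)$ on $\mathcal Y^{\mathbb N}$. Suppose that the set
$$\{Z_{\le t}\in H_{t,k},\ h<\rho(x_k,\Psi_P)\}$$
has positive probability. Then it contains a compact set of positive probability. The projection of that compact set to $\mathcal Y^t$ has positive $\lambda^t$-measure, lies in $H_{t,k}$ and misses $\{T_t=x_k\}$. This contradicts minimality. Hence $\rho(S_t,\Psi_P)\le h$ almost surely. □

## 3. LINEAR REGRESSION

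We apply the theory to observations $Z_t=(Y_t,X_t)$ satisfying
$$Y_t=X_t^\top\beta+\mathrm e_t,\qquad t\in\mathbb N,$$
where $\beta\in\mathbb R^d$ is unknown. An estimator is an arbitrary procedure with values in $\mathbb R^d$.

**Assumption R1.** The regressors $X_t$ are i.i.d. with a fixed law, and $\mathsf E X_1X_1^\top$ is finite and nonsingular.

**Assumption R2.** The errors $\mathrm e_t$ are i.i.d. standard normal and independent of the regressors.

Let $P_\beta$ be the law of the data, and let $\lambda$ be the law of $Z_1$ for $\beta=0$. Then
$$\log p_t=\sum_{i\le t}\Big(Y_iX_i^\top\beta-\tfrac12(X_i^\top\beta)^2\Big).$$
Its absolute moment under $P_\beta$ is $O(t)$. Hence the model satisfies A1–A4.

We need one more set-theoretic statement.

**(C)** There is a family of Borel subsets of $[0,1]$ of full measure, indexed by the continuum, such that every point belongs to only countably many members.

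Under CH this is true. Enumerate $[0,1]$ in order type $\omega_1$ and take the complements of the initial segments. This device goes back to Sierpiński, see [5]; a related use of well-orderings for prediction appears in [6]. On the other hand, (C) implies that $[0,1]$ is covered by $\aleph_1$ null sets. So (C) fails under Martin's axiom with $2^{\aleph_0}>\aleph_1$.

**Theorem 5.** Let Assumptions R1 and R2 hold.

1. (ME) holds if and only if every problem over the model $\{P_\beta\}$ that has a consistent procedure has a consistent Borel procedure.
2. Under (ME), no estimator satisfies $\sqrt t\,(\hat\beta_t-\beta)\to0$ $P_\beta$-almost surely for all $\beta$.
3. (C) holds if and only if some estimator satisfies
$$\hat\beta_t=\beta\ \text{ for all large } t,\quad P_\beta\text{-almost surely, for all }\beta. \tag{4}$$
In that case, every problem over the model has a consistent procedure.

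*Proof.*

1. This follows from Theorem 2.

2. Suppose that such an estimator exists. Round it with $\delta_t=1/t$. Theorem 1 gives a Borel procedure $S$ with the same rate. Give $\beta$ a standard normal prior. By dominated convergence, $\Pr(\sqrt t\,\|S_t-\beta\|\le1)\to1$.

   The posterior is normal with covariance $\big(I+\sum_{i\le t}X_iX_i^\top\big)^{-1}$. This matrix, multiplied by $t$, converges almost surely to $(\mathsf EX_1X_1^\top)^{-1}$. Among balls of radius $t^{-1/2}$, the one centered at the posterior mean has the largest posterior probability. That probability converges to a constant smaller than one, a contradiction.

3. Assume (C), and index the family as $(A_\beta)_{\beta\in\mathbb R^d}$. For each $u\in[0,1]$, fix a list of the countable set $\{\beta\mid u\in A_\beta\}$. Let $F$ be the standard normal distribution function and $\tilde\beta_t$ the least squares estimator, set to zero when it is not unique. Define $\hat\beta_t$ as the first entry of the list for $u=F(Y_1)$ that lies within $t^{-1/3}$ of $\tilde\beta_t$. If there is none, put $\hat\beta_t=\tilde\beta_t$.

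   Under $P_\beta$, the variable $F(Y_1)$ has a density. Also $\tilde\beta_t-\beta=o(t^{-1/3})$ almost surely, by the law of the iterated logarithm. So, on a Borel set of probability one, $\beta$ occurs in the list and eventually passes the test. The finitely many entries before its first occurrence eventually fail the test. This proves (4). Given any problem, choose $x_\beta\in\Psi_{P_\beta}$ for each $\beta$. Then $T_t=x_{\hat\beta_t}$ is consistent.

   Conversely, suppose that (4) holds on a Borel set $G_\beta$ with $P_\beta(G_\beta)=1$. For each $t$, take candidates $U_{t,j}$ with law $\lambda$ and arrival times $\Gamma_{t,j}$ as in Lemma 4, independently over $t$. Realize all of them as Borel functions of one uniform variable $u\in[0,1]$.

   For a given $\beta$, select one candidate for each $t$, using the density of a single observation under $P_\beta$. The selected sequence has law $P_\beta$. Let $A_\beta$ be the set of $u$ for which this sequence is defined and lies in $G_\beta$. It is a Borel set of full measure. If $u\in A_\beta$, then $\beta$ is one of the countably many values
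$$\hat\beta_t\big(U_{1,j_1}(u),\dots,U_{t,j_t}(u)\big).$$
Hence $(A_\beta)$ witnesses (C). □

Thus, under CH, almost sure consistency of an arbitrary procedure places no restriction on a problem over this model. Under (ME), it places exactly the restriction known from the measurable theory.

## APPENDIX

We use the following standard facts, see [7, 8]. Every Borel probability measure on a Polish space is a Borel image of $\ell$. Every nonatomic one has $\ell$ as a Borel image. Every probability kernel into a Polish space is realized by a Borel function of its argument and a uniform variable. Closed games are determined.

**Lemma 3.** Let $Q$ be a Borel probability measure on a Polish space $E$.

1. A set thick for $Q$ is thick for every probability measure $Q'\ll Q$. It remains thick after intersection with a Borel set of full measure.
2. Let $F$ be a Borel map from $E$ to a Polish space. If $G$ is thick for $Q\circ F^{-1}$, then $F^{-1}(G)$ is thick for $Q$.

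*Proof.* The first part is immediate. For the second, let $Q(B)>0$. By Lusin's theorem, $B$ contains a compact set $K$ of positive measure on which $F$ is continuous. The compact set $F(K)$ has positive image measure, so it meets $G$. □

The next lemma is the Poisson functional representation, see [11].

**Lemma 4.** Let $(U_j,W_j)$ be i.i.d. with law $\lambda\otimes\eta$. Let $\Gamma_j$ be the arrival times of an independent Poisson process of unit rate, and let $q$ be a probability density with respect to $\lambda$. Then $\Gamma_j/q(U_j)$ almost surely has a unique minimizer $J$, and $(U_J,W_J)$ has law $q\lambda\otimes\eta$.

*Proof.* The points $(\Gamma_j/q(U_j),U_j,W_j)$ with $q(U_j)>0$ form a Poisson process with intensity $\mathrm ds\otimes q\lambda\otimes\eta$. The index $J$ picks its first point. □

The last lemma states the basic properties of random reals. Proofs are in [9].

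**Lemma 5.** Force over $V$ with the measure algebra of $[0,1]^\kappa$, and let $(u_\xi)_{\xi<\kappa}$ be the generic points.

1. For every name of a real there are a countable set $D\subset\kappa$ and a Borel function $F$, both in $V$, such that the name is forced to equal $F(u|_D)$.
2. If $D,D'\in V$ are disjoint countable subsets of $\kappa$, then $u|_{D'}$ avoids every Borel set of product measure zero that is coded in $V[u|_D]$. Being null is absolute for Borel codes.
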